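\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Adv}{Adv}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Failures of Stochastic Gradient Descent without Added Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shalev-Shwartz, Shamir and Shammah showed that in several simple learning problems, the gradient at a fixed point barely depends on the target. Such bounds imply that training fails if the gradients are perturbed. We prove that online SGD itself fails, in exact arithmetic. We assume rotation-invariant inputs and initialization, and a linear first layer of width $m\le cd$, where $d$ is the dimension. The loss, the step sizes, the batch sizes and all later layers are arbitrary. A binary target with no spherical harmonics below degree $k$ then requires $(cd/(m+k))^{k-1}$ examples, and the exponent is optimal. Large parities of signs and high-frequency periodic functions require $e^{\Omega(d)}$ examples. For the end-to-end problem of those authors, we separate end-to-end training from decomposition, and find the exact order in $d$ of the gradient variance.
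\end{abstract}

\section{Introduction}

Some easily described functions seem to be out of reach for gradient-based training. An influential explanation is due to Shalev-Shwartz, Shamir and Shammah \cite[Theorem 1]{sss}. If the target is drawn from an orthonormal family $\mathcal H$, then at any fixed parameter vector, the variance of the population gradient over the choice of target is at most $G^2/|\mathcal H|$. Here $G^2$ bounds the mean squared gradient of the predictor.

This is a statement about one point, whereas the points that SGD visits depend on the target. The usual way to close the gap is to perturb the gradients, either adversarially as in the statistical query model \cite{kearns,shamir}, or with independent Gaussian noise \cite{as,ab,shoshani}. Some assumption is needed, since unperturbed SGD on a specially designed network can simulate any efficient learning algorithm \cite{as,akmss}.

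The closest result on unperturbed SGD is that of Barzilai and Shamir \cite{bs}. They treat targets that depend on a few directions, and networks with a linear first layer of width $m$. Their general theorem assumes bounded gradients, a small step size, and $d\gtrsim m^2\log^2T$, where $T$ is the number of steps. It is also conditional on a ``gradient condition number'' staying bounded throughout the run. For the target $\sin(u^\top x)$ with $\|u\|=\sqrt d$, they verify this condition for two-layer networks with the correlation loss. This gives failure for $\exp(d^{1/3})$ steps, where $1/3$ can be raised to any constant below $1/2$.

For rotation-invariant inputs, we remove the conditions on the gradients, the step size and the trajectory. We also allow both $m$ and $\log T$ to be linear in $d$.

In Section~\ref{sec:par} we prove the main theorem, which applies to every binary target with little mass in low degrees, whether or not it depends on few directions. It says that everything the later layers see during training is statistically close to what they would see under random labels. We deduce optimal bounds for parities of signs, and then prove an $e^{\Omega(d)}$ bound for periodic functions.

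In Section~\ref{sec:e2e} we turn to the end-to-end problem of \cite{sss}. We first sharpen the variance bound of \cite[Theorem 3]{sss}, under its original assumptions. We then show that end-to-end SGD needs $(cd/k)^{k/2}$ examples on tuples of length $k$ when $m\le\sqrt{kd}$, while $O(kd)$ suffice with intermediate labels.

All proofs are in the appendices. The letters $c,C$ denote positive absolute constants that may change between occurrences.

\section{Parities and Periodic Targets}\label{sec:par}

\subsection{Setup}

An example is a pair $(X,y)$, where the rows of $X\in\R^{n\times d}$ are input vectors. In this section $n=1$, and the input $x\ne0$ has a rotation-invariant distribution, such as a standard Gaussian. For a predictor $p(Wx;\theta)$ and any loss, the gradient with respect to $W$ is $gx^\top$, where $g$ depends on the example only through $Wx$ and $y$. This is the only property of SGD that we use.

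\begin{definition}
A \emph{learner of width $m$} maintains a matrix $W_t\in\R^{m\times d}$. The initial matrix satisfies $W_0U\overset{d}{=}W_0$ for all orthogonal $U$, and is independent of the data and of the learner's random seed. At step $t$, a fresh example $(X_t,y_t)$ is drawn. The learner sees $y_t$ and all inner products among the rows of $W_t$ and $X_t$. It then chooses $m$ linear combinations of these rows to form $W_{t+1}$. The coefficients are arbitrary measurable functions of the \emph{transcript}, which consists of the seed and everything seen so far.
\end{definition}

Online SGD on a network with $m$ Gaussian-initialized, fully connected first-layer units is such a learner. The biases and later layers are functions of the transcript, and may have any size and be trained in any way. Adaptive step sizes, weight decay, norm clipping and row normalization are allowed. Mini-batches of any size are covered by adding $m$ rows that accumulate the gradient, and momentum by adding $m$ more. Time always counts examples.

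Let $y^\circ$ be a \emph{random label}, independent of $X$. For binary problems it is a uniform sign. Let $\Adv(W)$ be the total variation distance between $(XW^\top,y)$ and $(XW^\top,y^\circ)$. For binary labels, the best classifier on top of the features $XW^\top$ has accuracy exactly $\frac12+\Adv(W)$.

\begin{definition}\label{def:hard}
A problem is \emph{$\eps$-hard for width $m$} if, for every learner of width $m$ and every $T\ge1$,
\[
\E\max_{t\le T}\Adv(W_t)\le15\sqrt{T\eps},
\]
and the $T$-step transcripts under true and random labels are within total variation $15\sqrt{T\eps}$.
\end{definition}

Thus $\Omega(1/\eps)$ examples are needed to beat random guessing by a constant.

\subsection{Analysis}

Let $y\in\{\pm1\}$ and $h(x)=\E[y\mid x]$. Expand $h$ in spherical harmonics on each sphere centered at the origin, and let $h_{<k}$ be the part of degree less than $k$. Norms of functions are in $L_2$ of the input distribution.

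\begin{theorem}\label{thm:main}
For every rotation-invariant input distribution, every $h:\R^d\to[-1,1]$, and all $m\ge1$ and $k\ge2$, the problem is $\eps$-hard for width $m$ with
\[
\eps=\|h_{<k}\|^2+\left(\frac{C(m+k)}{d}\right)^{k-1}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The target is fixed and may be known to the designer of the learner. As in \cite{ng,ab}, the symmetry of the initialization takes the place of a random target.

\begin{corollary}\label{cor}
\begin{enumerate}
\item The parity $h(x)=\prod_{i\in S}\sign(x_i)$ is $(C(m+k)/d)^{k-1}$-hard for width $m$ whenever $2\le k\le|S|$. In particular, if $|S|\ge2$ and $m\le cd$, it is $e^{-c|S|}$-hard.
\item For every $\gamma>0$ there is $c_\gamma>0$ such that the following holds for large $d$. If $\mathcal H$ is an orthogonal family of rotations of a $\pm1$-valued function and $|\mathcal H|\ge e^{\gamma d}$, then every $h\in\mathcal H$ is $e^{-c_\gamma d}$-hard for every width $m\le c_\gamma d$.
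\end{enumerate}
\end{corollary}

The second part turns the orthogonality hypothesis of \cite[Theorem 1]{sss} into a statement about the entire run. In the first part, the network can represent the target exactly when $m\ge|S|$, so the failure is one of optimization. For fixed $m$ and $k$ the bound is $\Omega(d^{k-1})$, which is optimal.

\begin{theorem}\label{thm:tight}
Fix $k\ge3$. For standard Gaussian inputs, $|S|=k$ and large $d$, there is a learner of width $2$ for $\prod_{i\in S}\sign(x_i)$ with $\E\Adv(W_T)=\Omega_k(1)$ at some $T=O_k(d^{k-1})$.
\end{theorem}

This is a mini-batch version of the known rate of online SGD \cite{bgj,joshi}. Our next result concerns the linear-periodic functions of \cite{shamir,sss}, with exact real-valued labels.

\begin{theorem}\label{thm:per}
Let $x$ be standard Gaussian and $y=\psi(r\,u^\top x)$, where $\|u\|=1$, $r\ge1$, and $\psi$ is measurable with period $1$. Let $y^\circ$ be $\psi$ of a uniform point in $[0,1)$. For every width $m\le cd$, the problem is $Ce^{-c\min(r^2,d)}$-hard.
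\end{theorem}

For the sine target of \cite{bs}, this gives $e^{\Omega(d)}$ examples, with any loss, depth and step size.

The idea behind these bounds is as follows. After orthonormalization, the rows of $W_t$ are combinations of the directions brought in by past examples, with coefficient matrices satisfying $\sum_iA_iA_i^\top=I$. This holds however large or irregular the steps were. Martingale inequalities do not apply directly, since $A_i$ depends on later examples. We therefore study a process in which the transcript comes from random labels, while the \emph{unseen} part of each input follows its true conditional distribution. There we may condition on the whole transcript, which makes the $A_i$ constants. We show that the row space stays within distance about $\sqrt{m/d}$ of a uniformly random subspace. Such a subspace reveals almost nothing about a high-degree target, and this in turn keeps the true run close to the auxiliary one.

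Several ingredients have precedents. Comparison with an uninformative process is used for noisy gradients in \cite{as,ab,shoshani}. The view of SGD as a random walk with a small drift is central to \cite{bgj,bs}. Spherical harmonics were identified as the right basis in \cite{joshi,lm}, where the lower bounds are for statistical queries and low-degree polynomials. The Hermite degree would not do here, because learners that use $\|x\|$ can be much faster \cite{damian,joshi}. Finally, memory lower bounds \cite{raz,pgv} also apply to unperturbed algorithms, but they count bits. Our learners have infinite precision and remember the whole transcript.

\section{End-to-end Training vs.\ Intermediate Labels}\label{sec:e2e}

\subsection{Setup}

Now $X$ has $k$ independent standard Gaussian rows $x_1,\dots,x_k$, and the label is
\[
h_u(X)=\prod_{l=1}^k\sign(u^\top x_l),\qquad\|u\|=1.
\]
An end-to-end learner sees only this product. A network that applies a shared linear first layer to each $x_l$ is a learner in our sense, with $n=k$.

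Under decomposition, the individual signs are available, and the problem is easy at width one. The average of $\sign(u^\top x)x$ over $N$ inputs has mean $\sqrt{2/\pi}\,u$ and mean squared error at most $d/N$. Its expected angle with $u$ is $O(\sqrt{d/N})$, so it predicts the product with error $O(k\sqrt{d/N})$. Hence $O(kd)$ tuples give $99\%$ expected accuracy.

\subsection{Analysis}

For a predictor $p_w$ of any architecture, let $F_u(w)=\E\,\ell(p_w(X),h_u(X))$ and
\[
\Var(w)=\E_u\|\nabla F_u(w)-\E_{u'}\nabla F_{u'}(w)\|^2,
\]
with $u,u'$ uniform on the sphere. As in \cite{sss}, assume that $\E\|\nabla_wp_w(X)\|^2\le G^2$, and that $\ell(\hat y,y)$ is either $\frac12(\hat y-y)^2$ or $\phi(\hat yy)$ with $\phi$ $1$-Lipschitz. Theorem 3 of that paper states that $\Var(w)\le G^2\,O(k\log d/d)^{k/2}$.

\begin{theorem}\label{thm:var}
Let $d\ge3$, $q=\lfloor k/2\rfloor+1$ and $M=\prod_{i=0}^{q-1}\frac{2i+1}{d+2i}$. Then
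\[
\Var(w)\le G^2M\le G^2(q/d)^q.
\]
For the square loss, some predictor attains $\Var(w)\ge\frac12(2/\pi)^kG^2M$.
\end{theorem}

So the logarithm can be removed, and the correct power of $d$ exceeds $k/2$. The corresponding statement about the whole run is the following.

\begin{theorem}\label{thm:e2e}
For every $u$, the end-to-end problem is $\big(C(m/d+\sqrt{k/d})\big)^k$-hard for width $m$.
\end{theorem}

Thus end-to-end SGD needs $(cd/k)^{k/2}$ examples when $m\le\sqrt{kd}$, and $e^{\Omega(k)}$ examples whenever $m,k\le cd$. The exponent $k/2$ in this hardness statement is optimal for fixed even $k$. Indeed, $y\prod_{l\le k/2}x_{2l-1}^\top x_{2l}$ is visible to the learner, and has mean $(2/\pi)^{k/2}$ and second moment $d^{k/2}$.

\section{Summary}

Under rotational symmetry, the failures predicted by gradient variance are failures of unperturbed SGD, for every choice of loss, step sizes and later layers. At this generality, the restriction $m\le cd$ is necessary up to the constant. A learner of width $d$ sees a rotated copy of the data and can run any algorithm on it.

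Our results do not cover Boolean inputs, coordinate-wise optimizers on the first layer, or repeated passes over the data. The conditional bounds of \cite{bs} do allow general sub-Gaussian inputs, and in that respect remain more general. In particular, we do not settle the experiment of \cite{sss} with Boolean parities and width $10d$.

\appendix
\section{Proofs}

A hardness claim is trivial when $\eps\ge1$. In proving such claims we may therefore assume, by adjusting constants, that $d$ is large and $m,n\le d/4$. Put $d'=d-m$. We write $\|Y\|_{\psi_2}=\inf\{\sigma:\E e^{\|Y\|^2/\sigma^2}\le2\}$ and use standard sub-Gaussian estimates \cite{versh}. In particular,
\begin{equation}\label{eq:mom}
\E e^{cdY^2}\le e^m\quad\Longrightarrow\quad\|Y\|_{L_q}\le C\sqrt{(m+q)/d}\quad\text{for all }q\ge1.
\end{equation}

\subsection{Comparison with a Reference Process}

\paragraph{Frames.}
A \emph{frame} is a matrix with orthonormal rows. Given an $m\times d$ frame $Q$, write
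\[
X=ZQ+\Gamma V,\qquad Z=XQ^\top,\qquad\Gamma=\big(X(I-Q^\top Q)X^\top\big)^{1/2}.
\]
Almost surely $\Gamma$ is invertible, and $V$ is an $n\times d$ frame with rows in $\ker Q$. By rotation invariance, the law of $(Z,\Gamma)$ does not depend on $Q$, and $V$ is uniform and independent of $(Z,\Gamma)$. Call $o=(Z,\Gamma,y)$ the \emph{observation}. Let $P_Q$ be its law, and let $\nu$ be the law of $(Z,\Gamma,y^\circ)$.

We may write $W_0=M_0Q_0$, with $Q_0$ a uniform frame independent of $M_0$, and include $M_0$ in the seed. Suppose that $W_t=M_tQ_t$, where $M_t$ is determined by the seed and the earlier observations. Everything the learner sees at step $t$ is then determined by $M_t$ and $o_t$. Hence $W_{t+1}=N_t\binom{Q_t}{V_t}$, where $N_t$ is determined by the seed and $o_0,\dots,o_t$. Factor $N_t=M_{t+1}R_t$ with $R_t$ an $m\times(m+n)$ frame, and set
\begin{equation}\label{eq:rec}
Q_{t+1}=R_t\binom{Q_t}{V_t}.
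\end{equation}
Then $W_{t+1}=M_{t+1}Q_{t+1}$. By induction,
\begin{equation}\label{eq:unroll}
Q_t=A_{t,-1}Q_0+\sum_{i=0}^{t-1}A_{t,i}V_i,\qquad\sum_{i=-1}^{t-1}A_{t,i}A_{t,i}^\top=I_m,
\end{equation}
where the $A_{t,i}$ depend only on the seed and the observations.

\paragraph{The reference process.}
For each $Q$ we will choose a set $\G_Q$ of observations on which $P_Q$ has a density $L_Q\ge\frac12$ with respect to $\nu$. For $o\in\G_Q$, let $K_Q(\cdot|o)$ be the true conditional law of $V$ given $o$. For other $o$, let it be the uniform law. Denote its mean by $\mu_Q(o)$, which is zero outside $\G_Q$.

In the reference process, the $o_t$ are i.i.d.\ with law $\nu$, independent of the seed and $Q_0$. We draw $V_t$ from $K_{Q_t}(\cdot|o_t)$ and update by \eqref{eq:rec}. Its transcript has the same law as under random labels. Conditionally on the seed and \emph{all} observations, the $A_{t,i}$ are constants and the $V_i-\mu_i$ are martingale differences, where $\mu_i=\mu_{Q_i}(o_i)$.

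For a parameter $\beta>0$, define
\[
s(Q)=\nu(\G_Q^c)+P_Q(\G_Q^c)+\int_{\G_Q}\Big((L_Q-1)^2+\beta^{-1}\|\mu_Q\|_F^2\Big)d\nu.
\]
Let $\tau_0$ be the first $t$ with $\sum_{i<t}\|\mu_i\|_F^2>\beta$. By \eqref{eq:unroll},
\begin{equation}\label{eq:drift}
\Big\|\sum_{i=0}^{t-1}A_{t,i}\mu_i\Big\|_F\le\sqrt\beta\qquad\text{for }t<\tau_0.
\end{equation}
Probabilities of events along a run now refer to the reference process. Stopping times refer to the history $\mathcal F_t$ just before $o_t$ is drawn. This history may include auxiliary randomness, provided that $o_t$ is independent of it.

\begin{lemma}\label{lem:comp}
Suppose that for every learner of width $m$ there is a stopping time $\tau\le\tau_0$ such that, for all $t$,
\[
\E[\one_{t<\tau}\,s(Q_t)]\le\eps\qquad\text{and}\qquad\Pr(\tau=t<\tau_0)\le\eps.
\]
Then the problem is $\eps$-hard for width $m$.
\end{lemma}

\begin{proof}
Let $\eta=(T+1)\eps$. We may assume $\eta\le1$. If $\tau=\tau_0\le T$, then $\sum_{t\le T}\one_{t<\tau}\|\mu_t\|_F^2>\beta$, which has probability at most $\eta$ by Markov's inequality. Hence $\Pr(\tau\le T)\le2\eta$.

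Let $\Lambda=\prod_{t<T}(\one_{\G_{Q_t}}L_{Q_t})(o_t)$. Comparing transition kernels shows that the law of the true run dominates $\Lambda$ times the law of the reference run. Their total variation distance is therefore at most $\E(1-\Lambda)_+$.

Put $\ell_t=\log L_{Q_t}(o_t)$ if $o_t\in\G_{Q_t}$, and $\ell_t=0$ otherwise. For $L\ge\frac12$ we have $|\log L-(L-1)|\le(L-1)^2$ and $|\log L|\le2|L-1|$. Also $\int_{\G_Q}(L_Q-1)d\nu=\nu(\G_Q^c)-P_Q(\G_Q^c)$. Thus
\[
|\E[\ell_t\mid\mathcal F_t]|\le s(Q_t),\qquad\E[\ell_t^2\mid\mathcal F_t]\le4s(Q_t).
\]
Separating the conditional means from the martingale part gives $\E|\sum_{t<T}\one_{t<\tau}\ell_t|\le\eta+2\sqrt\eta$. Except with probability $3\eta$, we have $\tau>T$ and $o_t\in\G_{Q_t}$ for all $t<T$. In that case $(1-\Lambda)_+\le|\sum_{t<T}\ell_t|$. So the two runs, and hence the transcripts, are within distance $4\eta+2\sqrt\eta\le6\sqrt\eta$.

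Finally, $\Adv(W_t)$ is at most the total variation distance between $P_{Q_t}$ and $\nu$, which is at most $\min\{1,\sqrt{s(Q_t)}\}$. In the reference run, its maximum over $t\le T$ thus has expectation at most $2\eta+\sqrt\eta$. In the true run, the expectation is at most $9\sqrt\eta\le15\sqrt{T\eps}$.
\end{proof}

\begin{lemma}\label{lem:align}
Fix a unit vector $u$. Suppose that $\|\lambda^\top Vu\|_{\psi_2}\le C\|\lambda\|/\sqrt d$ for all $\lambda\in\R^n$, under every $K_Q(\cdot|o)$. Then there are variables $Y_t$ with $\E e^{cdY_t^2}\le e^m$ such that $\|Q_tu\|\le Y_t+\sqrt\beta$ for $t<\tau_0$.
\end{lemma}

\begin{proof}
Let $N=A_{t,-1}Q_0u+\sum_{i=0}^{t-1}A_{t,i}(V_i-\mu_i)u$ and $Y_t=\|N\|$. The bound on $\|Q_tu\|$ follows from \eqref{eq:drift}. Condition on the seed and the observations. The vector $Q_0u$ and the differences $(V_i-\mu_i)u$ are centered and sub-Gaussian given their predecessors. So \eqref{eq:unroll} gives $\E e^{\lambda^\top N}\le e^{\sigma^2\|\lambda\|^2/2}$ with $\sigma^2=C/d$. Averaging over $\lambda\sim\mathcal N(0,I_m/(2\sigma^2))$ yields $\E e^{\|N\|^2/(4\sigma^2)}\le2^{m/2}$.
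\end{proof}

\paragraph{Binary labels.}
Here $L_Q=1+y\,\E[h\mid Z,\Gamma]$, and we take $\G_Q=\{L_Q\ge\frac12\}$. On this set, $K_Q(\cdot|o)$ has density $(1+yh)/L_Q\le4$ with respect to the uniform law, and $\mu_Q=y\,\E[hV\mid Z,\Gamma]/L_Q$.

Let $\Pi_0$ be the orthogonal projection onto functions of $(Z,\Gamma)$. Let $\Pi_1$ be the projection onto functions linear in $V$, with coefficients depending on $(Z,\Gamma)$. These are the isotypic projections for the trivial and standard representations of the orthogonal group $O(\ker Q)$. In an orthonormal basis of $\ker Q$, the entries of $V$ are uncorrelated with variance $1/d'$. Hence $\|\Pi_1h\|^2=d'\,\E\|\E[hV\mid Z,\Gamma]\|_F^2$. Chebyshev's inequality gives $\nu(\G_Q^c)\le4\|\Pi_0h\|^2$, and $P_Q(\G_Q^c)\le\frac12\nu(\G_Q^c)$. Therefore
\begin{equation}\label{eq:bin}
s(Q)\le7\|\Pi_0h\|^2+\frac{8}{\beta d}\|\Pi_1h\|^2.
\end{equation}

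\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

We identify a spherical harmonic $f$ of degree $j$ with a homogeneous harmonic polynomial, and with its symmetric traceless coefficient tensor $H$. We scale $H$ so that its Euclidean norm is the $L_2$ norm of $f$ on the sphere. The scale depends only on $j$ and $d$. For a matrix $Q$, let $Q^{(p)}H$ be the result of applying $Q$ to the first $p$ indices of $H$. We need two lemmas about this quantity.

\begin{lemma}\label{lem:harm}
If $j>p\ge1$, then $\|\Pi_0f\|^2+\|\Pi_1f\|^2\le4^p\|Q^{(p)}H\|^2$ for every frame $Q$.
\end{lemma}

\begin{proof}
The quadratic form $\|Q^{(p)}H\|^2$ is nonnegative and invariant under $O(\ker Q)$, so it splits as a sum over isotypic components. It thus suffices to treat $f=\Pi_lf$ for $l\in\{0,1\}$. Use coordinates $x=(z,w)\in\R^m\times\R^{d'}$ with $z=Qx$. Then $f=\sum_aF_a$, where $F_a=\|w\|^{2a}f_a(z,w)$, and $f_a$ is homogeneous of degree $l$ in $w$ and of degree $n_a=j-l-2a$ in $z$.

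Let $|\cdot|$ be the Fischer norm, in which monomials are orthogonal and $|x^\alpha|^2=\alpha!$. In each degree it is proportional to the tensor norm, and multiplication by $x_i$ is adjoint to $\partial_i$. The $F_a$ are orthogonal, and
\[
|\Delta_wF_a|^2=\langle F_a,\|w\|^2\Delta_wF_a\rangle=2a(2a+2l+d'-2)|F_a|^2\ge2a(2a+m)|F_a|^2.
\]
On polynomials of degree $n_a$ in $z$, the self-adjoint operator $\|z\|^2\Delta_z$ has eigenvalues of the form $2b(2n_a-2b+m-2)$ with $0\le2b\le n_a$. Hence $|\Delta_zF_a|^2\le n_a(n_a+m)|F_a|^2$. Since $\Delta_zf=-\Delta_wf$, we obtain
\[
0\le\sum_a\big(n_a(n_a+m)-2a(2a+m)\big)|F_a|^2=(j-l+m)\sum_a(n_a-2a)|F_a|^2.
\]
As $n_a+2a=j-l$, it follows that
\[
\sum_{i\le m}|\partial_{z_i}f|^2=\sum_an_a|F_a|^2\ge\frac{j-l}{2}\,|f|^2.
\]
Each $\partial_{z_i}f$ is again harmonic and of the same form, so we may iterate $p$ times:
\[
\frac{\|Q^{(p)}H\|^2}{\|H\|^2}
=\frac{\sum_{i_1,\dots,i_p\le m}|\partial_{z_{i_1}}\cdots\partial_{z_{i_p}}f|^2}{j(j-1)\cdots(j-p+1)\,|f|^2}
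\ge2^{-p}\prod_{i=0}^{p-1}\frac{j-l-i}{j-i}\ge\frac{2^{-p}}{p+1}\ge4^{-p}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:haar}
For a uniform frame $Q'$ and $0\le i\le j$, we have $(\E\|Q'^{(i)}H\|^4)^{1/4}\le(C(m+i)/d)^{i/2}\|H\|$.
\end{lemma}

\begin{proof}
The case $i=0$ is trivial. Let $B$ be an $m\times d$ standard Gaussian matrix, and expand $\E\|B^{(i)}H\|^2$ by Wick's formula. Pairings within one copy of $H$ vanish because $H$ is traceless. The other pairings are indexed by permutations, so
\[
\E\|B^{(i)}H\|^2=\sum_{\pi\in S_i}m^{\mathrm{cycles}(\pi)}\|H\|^2=m(m+1)\cdots(m+i-1)\|H\|^2.
\]
Gaussian hypercontractivity gives $\E\|B^{(i)}H\|^4\le9^i(m+i)^{2i}\|H\|^4$. Now write $B=(BB^\top)^{1/2}Q'$, where the two factors are independent. With probability at least $\frac12$, the least singular value of $B$ is at least $\sqrt d/4$. Hence $\E\|B^{(i)}H\|^4\ge\frac12(d/16)^{2i}\,\E\|Q'^{(i)}H\|^4$.
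\end{proof}

We now prove the theorem. Let $p=k-1$ and $\beta=1/d$, and treat $V_t$ as a row vector.

Alongside the reference process, run a second sequence with $Q'_0=Q_0$ and $Q'_{t+1}=R_t\binom{Q'_t}{V'_t}$, using the same matrices $R_t$. Here $V'_t$ is uniform on the unit sphere of $\ker Q'_t$, and is coupled with $V_t$ by Lemma~\ref{lem:couple}. Conditionally on the seed and the observations, the $R_t$ are fixed. So by induction each $Q'_t$ is a uniform frame.

Let $D_t=Q_t-Q'_t=\sum_{i=0}^{t-1}A_{t,i}(V_i-V'_i)$. Let $\tau$ be the minimum of $\tau_0$ and the first $t$ with $\|D_t\|_F>1$. Define
\[
\Delta_i=\one_{\|D_i\|_F\le1}(V_i-V'_i-\mu_i),\qquad Y_t=\Big\|\sum_{i=0}^{t-1}A_{t,i}\Delta_i\Big\|_F+\frac1{\sqrt d}.
\]
Under the same conditioning, the $\Delta_i$ are martingale differences with conditional $\psi_2$ norm at most $C/\sqrt d$. Lemma~\ref{lem:mart} and \eqref{eq:mom} give $\|Y_t\|_{L_q}\le C\sqrt{(m+q)/d}$. If $t\le\tau$ and $t<\tau_0$, then $\|D_t\|_F\le Y_t$ by \eqref{eq:drift}. In particular,
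\begin{equation}\label{eq:exit}
\Pr(\tau=t<\tau_0)\le\Pr(Y_t>1)\le\E Y_t^{2p}\le(C(m+p)/d)^p.
\end{equation}

Let $H$ be symmetric and traceless, of order at least $k$. Expanding $Q_t=Q'_t+D_t$ and using the symmetry of $H$, we have for $t<\tau$ that
\[
\|Q_t^{(p)}H\|\le\sum_{i=0}^p\binom piY_t^{p-i}\,\|{Q'_t}^{(i)}H\|.
\]
The triangle and Cauchy--Schwarz inequalities, together with Lemma~\ref{lem:haar}, give
\begin{equation}\label{eq:tensor}
\E\big[\one_{t<\tau}\|Q_t^{(p)}H\|^2\big]\le(C(m+p)/d)^p\,\|H\|^2.
\end{equation}

Finally, let $H_{j,r}$ represent the degree-$j$ part of $h$ on the sphere of radius $r$. The projections $\Pi_0,\Pi_1$ are weighted averages of rotations, so they act separately on each sphere and each degree. By \eqref{eq:bin} and Lemma~\ref{lem:harm},
\[
s(Q)\le8\|h_{<k}\|^2+8\cdot4^p\,\E_r\sum_{j\ge k}\|Q^{(p)}H_{j,r}\|^2,
\]
where $r$ is distributed as $\|x\|$. Since $\E_r\sum_j\|H_{j,r}\|^2\le1$, \eqref{eq:tensor} yields
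\[
\E[\one_{t<\tau}s(Q_t)]\le8\|h_{<k}\|^2+(C(m+p)/d)^p.
\]

To remove the factor $8$, we use the slack in the constants. Repeat the argument with $\beta=8/d$, which changes only $C$. Since the label is a uniform sign under $\nu$, we in fact have $\nu(\G_Q^c)=\frac12\Pr(|\Pi_0h|>\frac12)\le2\|\Pi_0h\|^2$. So the $7$ in \eqref{eq:bin} can be replaced by $4$. Thus, with $\eps$ as in the theorem, the two hypotheses of Lemma~\ref{lem:comp} hold with $4\eps$, the second by \eqref{eq:exit}. Put $\eta=4(T+1)\eps\le8T\eps$. The proof of that lemma bounds both quantities in Definition~\ref{def:hard} by $6\eta+3\sqrt\eta$. We may assume $\sqrt{T\eps}\le1/15$, and then this is at most $(48/15+3\sqrt8)\sqrt{T\eps}\le15\sqrt{T\eps}$. \qed

\subsection{Proof of Corollary \ref{cor}}

A monomial of degree less than $|S|$ omits some $x_i$ with $i\in S$, so it is orthogonal to the parity on every sphere. Hence $h_{<k}=0$ for $k\le|S|$. For the exponential bound, take $k=\min\{|S|,\lceil2cd\rceil\}$ with $c$ small.

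For the second part, let $N\le\binom{d+k-1}{k-1}$ be the dimension of the harmonics of degree less than $k$, and let $f_1,\dots,f_N$ be a basis. Write $h_{<k}(x)=\sum_ag_a(\|x\|)f_a(x/\|x\|)$. The low-degree part of every rotation of $h$ has norm $\|h_{<k}\|$, and lies in the span of the $N^2$ functions $g_af_b$. Bessel's inequality, applied to an orthonormal basis of this span, gives $|\mathcal H|\,\|h_{<k}\|^2\le N^2$. Take $k=\lceil c'd\rceil$, with $c'$ so small that $N^2\le e^{\gamma d/2}$ and $C(m+k)/d\le1/e$ for all $m\le c'd$. \qed

\subsection{Proof of Theorem \ref{thm:tight}}

Constants in this proof may depend on $k$. Let $S=\{1,\dots,k\}$. The learner holds an accumulator and a unit vector $w$, initially uniform. In stage $s=0,1,\dots$, put $\alpha_s=2^s/\sqrt d$. Average $g=y\,\mathrm{He}_{k-1}(w^\top x)\,x$ over $B_s=\lceil C2^sd\,\alpha_s^{4-2k}\rceil$ examples, where $\mathrm{He}_j$ is the monic Hermite polynomial. Call the average $\bar g$, and replace $w$ by $\bar g/\|\bar g\|$. Stop once $\alpha_s>1/(16\sqrt k)$. Since $k\ge3$, we have $\sum_sB_s=O(d^{k-1})$.

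The only monomial of degree at most $k$ that correlates with $y$ is $x_1\cdots x_k$. So $\gamma=\E g$ is supported on $S$, with
\[
\gamma_i=(k-1)!\,(2/\pi)^{k/2}\prod_{j\in S\setminus\{i\}}w_j\qquad(i\in S).
\]
Also $\E g_i^2=O(1)$ for all $i$. With constant probability, initially $|w_i|\in[\alpha_0,2\alpha_0]$ for all $i\in S$.

Suppose that at stage $s$ these coordinates are at least $\alpha_s$ in absolute value, and within a factor $4$ of each other. Then $\gamma_*=\min_{i\in S}|\gamma_i|=\Omega(\alpha_s^{k-1})$ and $\|\gamma\|\le4\sqrt k\,\gamma_*$. By Chebyshev's inequality, except with probability $2^{-s}/4$,
\[
\|\bar g-\gamma\|\le\frac{\gamma_*}{20\alpha_s},\qquad\max_{i\in S}|\bar g_i-\gamma_i|\le\frac{2^{-s}\gamma_*}{20}.
\]
The new coordinates are then at least $0.95/(4\sqrt k+1/(20\alpha_s))\ge2\alpha_s$ in absolute value. Since $|\gamma_i/\gamma_j|=|w_j/w_i|$, their largest ratio grows by a factor of at most $(20+2^{-s})/(20-2^{-s})$. The product of these factors over all $s$ is below $2$, so the induction continues.

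With constant probability, we therefore end with $|w_i|=\Omega(1)$ on $S$. Then $\E[y\,\mathrm{He}_k(w^\top x)]=k!\,(2/\pi)^{k/2}\prod_{i\in S}w_i$ is bounded away from zero. By Cauchy--Schwarz, $\Adv(W_T)\ge\frac12\E\big(\E[y\mid w^\top x]\big)^2=\Omega(1)$. \qed

\subsection{Proof of Theorem \ref{thm:per}}

By data processing, we may assume $y=r\,u^\top x\bmod1$, with $y^\circ$ uniform. Take $\beta=1/16$ and write $\alpha=\|Qu\|$. Let $\G_Q=\{\Gamma\ge\sqrt d/2\}$ if $\alpha\le\frac12$, and $\G_Q=\emptyset$ otherwise.

Suppose $\alpha\le\frac12$. Then $\G_Q^c$ has probability at most $e^{-cd}$ under both $\nu$ and $P_Q$. Let $\bar u$ be the normalized projection of $u$ on $\ker Q$, and let $\xi=V\bar u$. Then
\[
y=rZQu+\omega\xi\bmod1,\qquad\omega=r\Gamma\sqrt{1-\alpha^2},
\]
and $2\pi\omega\ge r\sqrt d$ on $\G_Q$. Before conditioning on $y$, the variable $\xi$ has density $f(\xi)\propto(1-\xi^2)_+^{(d'-3)/2}$, so $f(\xi)\le C\sqrt d\,e^{-cd\xi^2}$. Given $o$, it lies in a coset $\mathcal L$ of $\omega^{-1}\mathbb Z$, with weights $f(\xi)/(\omega L_Q)$, where $L_Q=\omega^{-1}\sum_{\xi\in\mathcal L}f(\xi)$. By symmetry, $\|\mu_Q\|=|\E[\xi\mid o]|$. Let $\varphi$ be the characteristic function of $f$. Fourier expansion in $y$ gives
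\begin{equation}\label{eq:poisson}
|L_Q-1|\le2\sum_{l\ge1}|\varphi(2\pi l\omega)|,\qquad L_Q\|\mu_Q\|\le2\sum_{l\ge1}|\varphi'(2\pi l\omega)|.
\end{equation}

We have $\varphi=\varphi_a$ with $a=d'/2-1$, where $\varphi_a(z)=a!\,(2/z)^aJ_a(z)$ and $a!$ is defined by the gamma function. We use the following facts \cite{watson}. First, $|J_a|\le1$ and $\varphi_a'(z)=-z\varphi_{a+1}(z)/(2a+2)$. Second, $\varphi_a(z)=\prod_i(1-z^2/z_i^2)$, where the zeros satisfy $z_i>a$ and $\sum_iz_i^{-2}=1/(4a+4)$. With Stirling's formula, these imply
\[
|\varphi_a(z)|\le e^{-z^2/(4a+4)}\quad(0\le z\le a),\qquad|\varphi_a(z)|\le C\sqrt a\,(2/e)^a(a/z)^a\quad(z\ge a).
\]
Apply these bounds to $\varphi_a$ and $\varphi_{a+1}$ at the points $2\pi l\omega\ge lr\sqrt d$. Both right-hand sides of \eqref{eq:poisson} are then at most $\delta=Ce^{-c\min(r^2,d)}$. We may assume $\delta\le\frac12$. Then $L_Q\ge\frac12$ on $\G_Q$ as required, and $s(Q)\le C\delta^2+2e^{-cd}$.

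On $\G_Q$ we also have
\[
\E[e^{cd\xi^2/2}\mid o]\le\frac{C\sqrt d}{\omega}\sum_{\xi\in\mathcal L}e^{-cd\xi^2/2}\le C\Big(1+\frac{\sqrt d}{\omega}\Big)\le C.
\]
Outside $\G_Q$ the kernel is uniform, so Lemma~\ref{lem:align} applies. Let $\tau$ be the minimum of $\tau_0$ and the first $t$ with $\|Q_tu\|>\frac12$. Then $\Pr(\tau=t<\tau_0)\le\Pr(Y_t>\frac14)\le e^{m-cd}$. For $m$ at most a small multiple of $d$, Lemma~\ref{lem:comp} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:var}}

As in \cite{sss}, since the labels are $\pm1$, we can write $\nabla F_u(w)=a+\E[h_u(X)g(X)]$, where $a$ and $g$ do not depend on $u$ and $\E\|g\|^2\le G^2$. Explicitly, $g=-\nabla p_w$ for the square loss, and $g=\frac12(\phi'(p_w)+\phi'(-p_w))\nabla p_w$ otherwise. The Gaussian quadrant formula gives
\[
\langle h_u,h_{u'}\rangle=\kappa(u^\top u'),\qquad\kappa(z)=\Big(\frac2\pi\arcsin z\Big)^k,\qquad|\kappa(z)|\le|z|^k.
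\]

Let $\mathcal T$ map a scalar function $f$ of $X$ to the function $u\mapsto\langle h_u,f\rangle$. Then $\mathcal T\mathcal T^*$ has kernel $\kappa(u^\top u')$. By the Funk--Hecke formula, its eigenvalue on harmonics of degree $l$ is $\lambda_l=\E[\kappa(\xi)P_l(\xi)]$. Here $\xi$ is a coordinate of a uniform unit vector, and $P_l$ is the Gegenbauer polynomial with $P_l(1)=1$. Centering removes degree $0$. Summing over the coordinates of $g$ therefore gives $\Var(w)\le G^2\max_{l\ge1}\lambda_l$. Equality holds for the square loss and $p_w=w\,\mathcal T^*f$, where $f$ is a suitably scaled harmonic of the maximizing degree.

The Taylor coefficients of $\kappa$ are nonnegative and supported on $j=k,k+2,\dots$, and the first is $(2/\pi)^k$. By Rodrigues' formula, $\E[\xi^jP_l]$ vanishes unless $j-l$ is even and nonnegative. In that case it is positive, and
\[
\E[\xi^jP_{l+2}]=\frac{j-l}{j+l+d}\,\E[\xi^jP_l].
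\]
So the maximum is $\lambda_1$ for odd $k$, and $\lambda_2$ for even $k$.

Note that $M=\E\xi^{2q}$. For odd $k$, $P_1=\xi$ gives $(2/\pi)^kM\le\lambda_1\le M$. For even $k$, $P_2=(d\xi^2-1)/(d-1)\le\xi^2$ gives $\lambda_2\le M$, while $\lambda_2\ge(2/\pi)^k\,\E[\xi^kP_2]=(2/\pi)^k\frac k{k+1}M$. Finally, $M\le(q/d)^q$ by the AM--GM inequality. \qed

\subsection{Proof of Theorem \ref{thm:e2e}}

Fix $Q$ and let $\alpha=\|Qu\|$. Write the projection of $u$ on $\ker Q$ as $\sqrt{1-\alpha^2}\,\bar u$, with $\bar u$ a unit vector in $\ker Q$. Let $U$ be uniform in $O(\ker Q)$, acting as the identity on the rows of $Q$. Put $\xi=\bar u^\top U\bar u$ and $z=u^\top Uu=\alpha^2+(1-\alpha^2)\xi$. The character formula for isotypic projections gives
\[
\|\Pi_0h_u\|^2=\E\kappa(z),\qquad\|\Pi_1h_u\|^2=d'\,\E[\tr(U)\kappa(z)]=d'\,\E[\xi\kappa(z)],
\]
where the trace is taken on $\ker Q$. The last equality holds because replacing $U$ by $U(2\bar u\bar u^\top-I)$ on $\ker Q$ preserves $\xi$ and changes $\tr U$ to $2\xi-\tr U$.

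Integration by parts against the density of $\xi$ gives
\[
(d'-1)\,\E[\xi\kappa(z)]=\E[(1-\xi^2)(1-\alpha^2)\kappa'(z)].
\]
Now $|\kappa'(z)|\le\frac{2k}\pi|z|^{k-1}/\sqrt{1-z^2}$, and $1-z^2\ge(1-\alpha^2)^2(1-\xi^2)$. Hence $\|\Pi_1h_u\|^2\le k\,\E|z|^{k-1}$, which is also clear when $\alpha=1$. With $\beta=d^{-1/2}$, \eqref{eq:bin} becomes
\[
s(Q)\le7\,\E_\xi(\alpha^2+|\xi|)^k+\frac{8k}{\sqrt d}\,\E_\xi(\alpha^2+|\xi|)^{k-1}.
\]

Under the uniform law, $\lambda^\top Vu$ is distributed as $\|\lambda\|\sqrt{1-\alpha^2}\,\xi$. The kernels have density at most $4$, so Lemma~\ref{lem:align} applies. Take $\tau=\tau_0$ and $\theta=m/d+\sqrt{k/d}$. By \eqref{eq:mom}, both $\one_{t<\tau}\|Q_tu\|^2$ and $\xi$ have $L_k$ norm at most $C\theta$. Since $d^{-1/2}\le\theta$, we obtain $\E[\one_{t<\tau}s(Q_t)]\le(C\theta)^k$, and Lemma~\ref{lem:comp} applies. \qed

\section{Technical Lemmas}

\begin{lemma}\label{lem:couple}
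Let $Q,Q'$ be $m\times d$ frames with $m\le d/4$. Let $v$ have density at most $4$ with respect to the uniform law on the unit sphere of $\ker Q$. Then $v$ can be coupled with a uniform unit vector $v'\in\ker Q'$ so that $\|v-v'\|_{\psi_2}\le C/\sqrt d$ whenever $\|Q-Q'\|_F\le1$.
\end{lemma}

\begin{proof}
We use F\"ollmer's drift; see \cite{lehec}. Let $P,P'$ be the projections on the two kernels, and let $f(x)\le4$ be the density of $v$ evaluated at $Px/\|Px\|$. Let $B_t$ be a Brownian motion in $\R^d$. For $t<1$, set
\[
F(t,x)=\E f(x+B_{1-t})\in(0,4],\qquad b_t=\nabla\log F(t,B_t),\qquad I_t=\int_0^t\|b_s\|^2ds.
\]
Reweight Wiener measure by $f(B_1)$. Under the new measure, $\tilde B_t=B_t-\int_0^tb_s\,ds$ is a Brownian motion by Girsanov's theorem. It\^o's formula gives
\[
\int_0^tb_s^\top d\tilde B_s+\tfrac12I_t=\log F(t,B_t)\le\log4.
\]
The supermartingale $\exp(-\frac12\int_0^tb_s^\top d\tilde B_s-\frac18I_t)$ is therefore at least $\frac12e^{I_t/8}$. Letting $t\uparrow1$ yields $\E e^{I_1/8}\le2$. Since $\|B_1-\tilde B_1\|^2\le I_1$, we get $\|B_1-\tilde B_1\|_{\psi_2}\le\sqrt8$.

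Take $v=PB_1/\|PB_1\|$ and $v'=P'\tilde B_1/\|P'\tilde B_1\|$. These have the required marginals, and
\[
\|v-v'\|\le\frac4{\sqrt d}\Big(\|B_1-\tilde B_1\|+\|(P-P')\tilde B_1\|\Big)+2\cdot\one_{\|P'\tilde B_1\|<\sqrt d/2}.
\]
If $\|Q-Q'\|_F\le1$, then $\|P-P'\|_F\le2$, so $\|(P-P')\tilde B_1\|_{\psi_2}\le C$. The event in the last term has probability at most $e^{-cd}$, so its indicator has $\psi_2$ norm at most $C/\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:mart}
Let $a_0,\dots,a_{t-1}\in\R^m$ be fixed column vectors with $\sum_ia_ia_i^\top\preceq I$. Let $\Delta_i\in\R^{1\times d}$ be martingale differences with conditional $\psi_2$ norm at most $\sigma$. Then
\[
\E\exp\Big(\frac c{\sigma^2}\Big\|\sum_ia_i\Delta_i\Big\|_F^2\Big)\le e^m.
\]
\end{lemma}

\begin{proof}
Assume $\sigma=1$, and let $\E_i$ denote expectation given the past. By Cauchy--Schwarz, Jensen's inequality and the moment generating function bound for centered sub-Gaussian variables, there is an absolute $C_1\ge1$ such that
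\[
\E_i\exp\big(\langle w,\Delta_i\rangle+b\|\Delta_i\|^2\big)\le\exp(C_1\|w\|^2+b)\qquad\text{for all }w\text{ and }0\le b\le\tfrac12.
\]
Let $\Lambda_i=\frac1{4C_1}\big(2I-\sum_{j\ge i}a_ja_j^\top\big)^{-1}$. Then $0\prec\Lambda_i\preceq I/4$ and $\Lambda_t=I/(8C_1)$. The Sherman--Morrison formula gives
\[
\Lambda_i\succeq\Lambda_{i+1}+4C_1\Lambda_{i+1}a_ia_i^\top\Lambda_{i+1}.
\]
Put $N_i=\sum_{j<i}a_j\Delta_j$ and $\Phi_i=\tr(N_i^\top\Lambda_iN_i)$. Then
\[
\Phi_{i+1}=\tr(N_i^\top\Lambda_{i+1}N_i)+\langle2a_i^\top\Lambda_{i+1}N_i,\Delta_i\rangle+(a_i^\top\Lambda_{i+1}a_i)\|\Delta_i\|^2.
\]
The last three displays imply $\E_ie^{\Phi_{i+1}}\le e^{\Phi_i+\|a_i\|^2}$. Since $\Phi_0=0$ and $\sum_i\|a_i\|^2\le m$, we conclude that $\E e^{\Phi_t}\le e^m$.
\end{proof}

\end{document}
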